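\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wh}{\widehat}

\title{Short proofs of the limit theorems for win statistics in cluster-randomized trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Win statistics compare treatment arms on outcomes ranked by clinical priority. For cluster-randomized trials, Fang et al.\ (2026) proved three limit theorems for them: a normal limit for the net benefit, a joint normal limit for the win and loss proportions, and a Wilks theorem for the jackknife empirical likelihood ratio. Their proofs use Hoeffding decompositions of cluster-pair kernels and the analysis of an implicitly defined Lagrange multiplier. We prove all three theorems from two short lemmas that use neither device. The first holds one arm fixed, which leaves a sum of independent terms. It gives both normal limits and the approximation needed for the jackknife. The second traps the likelihood ratio between two explicit sums, using the arithmetic--geometric mean inequality on one side and least-squares weights on the other. No equation for the optimal weights is studied, and no convex hull argument is required. The proofs need only a finite second moment of the cluster size, which may be informative.
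\end{abstract}

\noindent\textbf{Keywords:} cluster-randomized trial; empirical likelihood; jackknife; placements; Wilks theorem; win ratio

\section{Introduction}\label{sec:intro}

Cluster-randomized trials (CRTs) assign whole practices, wards or communities to treatment, and they often record several outcomes of unequal clinical weight. Win statistics handle such outcomes by comparing each treated participant with each control participant under a fixed order of priority \citep{buyse,pocock}. These comparisons are dependent for two reasons: members of a cluster are correlated, and each participant enters many pairs. Large-sample tests therefore need limit theorems in which the cluster is the independent unit.

\citet{zj} obtained such a theorem for the win ratio. \citet{fang} treated four win measures together and proved three theorems. Their Theorem A.2.1 gives the linear expansion and normal limit of the net benefit. Their Theorem A.3.1 does the same for the win and loss proportions jointly. Their Theorem A.5.1 gives a chi-squared limit for the jackknife empirical likelihood (JEL) ratio under general conditions, which they then verify for the win measures. The first two proofs follow the projection method for $U$-statistics \citep[see][Chapter 12]{hoeffding,vdv}, and a separate estimate is needed for the empirical projections that enter the jackknife. More recently, \citet{fangli} used $U$-statistic theory for doubly robust win estimators in CRTs.

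The chi-squared limit belongs to a line of work that starts with Owen \citep[see][]{owen90} and includes the jackknife versions of \citet{jing} and \citet{pengtan}. The usual proof has four stages. One shows that zero is interior to the convex hull of the data, represents the optimal weights by a Lagrange multiplier, bounds that multiplier, and expands it. The closest result to ours is Lemma 5.2 of \citet{ps}, which carries out all four stages as deterministic inequalities and thereby removes the convex hull assumption of \citet{hjort}. The recent analysis of \citet{shen} still proceeds through the exact multiplier. \citet{duchi} work with the weights instead, and expand confidence bounds for general divergences by comparing divergence balls with quadratic ones.

In this paper we prove all three theorems of \citet{fang} in full, together with the verification for the win measures. The main saving is that the four stages above are replaced by two direct evaluations (Lemma \ref{lem:sandwich}). In addition, the two Hoeffding decompositions and the separate estimate for empirical projections are replaced by one conditional variance calculation (Lemma \ref{lem:freeze}). Table \ref{tab:compare} compares the arguments.

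\begin{table}[ht]
\centering
\caption{Steps in the earlier proofs and their replacements.}\label{tab:compare}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.9cm}p{6.4cm}p{5.3cm}}
\toprule
Task & Argument in \citet{fang} & This paper\\
\midrule
Two normal limits & For each, project a cluster-pair kernel and show that the degenerate terms are uncorrelated & Hold one arm fixed (Lemma \ref{lem:freeze})\\
Empirical projections & A further mean square calculation & The same lemma\\
Feasible weights & Assumed, then verified by counting signs & Written down, in \eqref{eq:weights}\\
Value of the ratio & Locate, bound and expand the multiplier, then expand the ratio & Expand the two explicit sums in \eqref{eq:sandwich}\\
\bottomrule
\end{tabular}
\end{table}

The ingredients have earlier sources. The functions $\wh h_a$ below are placements \citep{orban}, used for clustered data by \citet{obu}. Expanding a rank statistic in its two empirical distributions is standard \citep{bm}, and conditioning on an independent sample is the familiar device of sample splitting \citep{cherno}. Our trial weights are those of Euclidean likelihood \citep{owen91}. Our lower bound is weak duality, whose derivation from the arithmetic--geometric mean inequality appears, for example, in \citet[Lemma A.9]{gao}. Trial values of the multiplier are used by \citet{ns}. The passage from influence terms to nearby estimated terms follows \citet[Section 6]{ps}, and the deletion identity \eqref{eq:delete} is a rearrangement of one in \citet{fang}. What is new, to our knowledge, is the use of a single explicit vector for both bounds on the likelihood ratio, and the resulting short route to the three theorems.

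Section \ref{sec:form} sets out the notation. Section \ref{sec:dev} describes the results and the ideas behind them, Section \ref{sec:ex} gives a small example, and Section \ref{sec:disc} discusses their scope. The conditions, formal statements and complete proofs are in \ref{app:wald} and \ref{app:jel}.

\section{Formulation of win statistics through placements}\label{sec:form}

A trial has $M$ clusters. Let $\I_1$ and $\I_0$ index the treated and control clusters, and let $M_a=|\I_a|$. We condition on the allocation throughout. Cluster $i$ has record $\mathcal C_i=(N_i,Y_{i1},\dots,Y_{iN_i})$, where $N_i$ is its size and $Y_{ij}$ is the outcome vector of its $j$th member. Whenever $i$ and $a$ occur together, $i\in\I_a$. Put $n_a=\sum_{i\in\I_a}N_i$ and $\mu_a=\E N_i$. The empirical and population outcome laws in arm $a$ act on a bounded measurable function $f$ by
\begin{equation}\label{eq:F}
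\wh F_af=\frac1{n_a}\sum_{i\in\I_a}\sum_{j=1}^{N_i}f(Y_{ij}),\qquad
F_af=\frac1{\mu_a}\E\sum_{j=1}^{N_i}f(Y_{ij}).
\end{equation}
\citet{fang} assume non-informative cluster size, meaning that $\E\{N_i^{-1}\sum_jf(Y_{ij})\mid N_i\}$ is constant for each $f$. That constant is then $F_af$, so our $F_a$ agrees with theirs.

Let $\bm\phi(y,z)\in\mathbb R^d$ score a treated outcome $y$ against a control outcome $z$. The target and its estimator are
\[
\bm\pi=\iint\bm\phi\,dF_1\,dF_0,\qquad \wh{\bm\pi}=\iint\bm\phi\,d\wh F_1\,d\wh F_0 .
\]
The pair of win and loss indicators, $\bm\phi=(\mathbb I\{y\succ z\},\mathbb I\{y\prec z\})^\top$, gives $\bm\pi=(\pi_{\rm win},\pi_{\rm loss})^\top$. The signed score $\bm\phi=\mathcal W$ gives the net benefit $W_D=\pi_{\rm win}-\pi_{\rm loss}$. On their testing scales, the four win measures are
\[
W_D,\qquad \log W_R=\log\frac{\pi_{\rm win}}{\pi_{\rm loss}},\qquad
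\log W_O=\log\frac{1+W_D}{1-W_D},\qquad \mathrm{DOOR}=\frac{1+W_D}2 .
\]
Each has the form $\tau=g(\bm\pi)$ and is estimated by $\wh\tau=g(\wh{\bm\pi})$. In each case $g$ is smooth near $\bm\pi$, provided the logarithm involved is finite.

The placement of an outcome is its average score against the other arm:
\[
h_1(y)=\int\bm\phi(y,z)\,F_0(dz),\qquad h_0(z)=\int\bm\phi(y,z)\,F_1(dy).
\]
Define $\wh h_1$ and $\wh h_0$ in the same way from $\wh F_0$ and $\wh F_1$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
F_ah_a=\bm\pi,\qquad \wh F_a\wh h_a=\wh{\bm\pi},\qquad F_a\wh h_a=\wh F_{1-a}h_{1-a}.
\end{equation}
Finally, write $G_i[f]=\sum_{j}\{f(Y_{ij})-F_af\}$ for a centered cluster total. By \eqref{eq:F}, it has mean zero for nonrandom $f$, and
\begin{equation}\label{eq:center}
\wh F_af=F_af+\frac1{n_a}\sum_{i\in\I_a}G_i[f].
\end{equation}
The influence term of cluster $i$ is $\bm G_i=G_i[h_a]$, with covariance matrix $\Sigma_a$.

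\section{Developing the limit theory}\label{sec:dev}

\subsection{Wald tests}

The Wald tests rest on the normal limit of $\sqrt M(\wh{\bm\pi}-\bm\pi)$. The estimator is an average of $\wh h_a$ over arm $a$, and $\wh h_a$ is computed from the other arm alone. Once that arm is fixed, the errors
\[
\bm e_i=G_i[\wh h_a-h_a],\qquad i\in\I_a,
\]
are independent and centered. Their sum and their sum of squares are therefore controlled by the same number, $M_a\E\|\bm e_i\|^2$. Theorem \ref{thm:clt} uses the sum to obtain the normal limit.

\subsection{Jackknife Wald test}

Let $\wh\tau_{(-i)}$ be the estimate computed without cluster $i$. The pseudo-values are
\[
\wh\tau_i=M\wh\tau-(M-1)\wh\tau_{(-i)}.
\]
Proposition \ref{prop:jack} uses the sum of squares of the $\bm e_i$ to show that the centered pseudo-values are close to independent influence terms. Consistency of the jackknife variance follows.

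\subsection{Jackknife empirical likelihood ratio test}

To test $H_0:\tau=\tau_0$, put $Z_i=\wh\tau_i-\tau_0$. Call a probability vector $p$ \emph{feasible} if $\sum_ip_iZ_i=0$. The JEL statistic is
\begin{equation}\label{eq:R}
R=R(\tau_0)=\inf\Bigl\{-2\sum_{i=1}^M\log(Mp_i):\ p\text{ feasible}\Bigr\},\qquad \inf\emptyset=\infty .
\end{equation}
We do not look for the minimizer. Instead we regress the constant $1$ on $Z_i$ through the origin, and record the fitted values, the explained sum of squares and the largest absolute fitted value:
\begin{equation}\label{eq:x}
x_i=Z_i\,\frac{\sum_kZ_k}{\sum_kZ_k^2},\qquad
Q=\frac{(\sum_kZ_k)^2}{\sum_kZ_k^2},\qquad
\epsilon=\max_i|x_i| .
\end{equation}
The residuals $1-x_i$ are orthogonal to the $Z_i$. When $\epsilon<1$, they can be normalized to feasible weights, which bound $R$ from above. The numbers $1+x_i$ bound $R$ from below. Both bounds equal $Q\{1+O(\epsilon)\}$ as $\epsilon\to0$, and $Q$ is the square of a self-normalized sum. This gives the chi-squared limit in Theorem \ref{thm:wilks}.

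\section{An illustrative example}\label{sec:ex}

The bounds can be computed by hand. For $Z=(-2,-1,1,1,2)$ we have $x_i=Z_i/11$ and $Q=1/11$. The trial weights are $(13,12,10,10,9)/54$, and \eqref{eq:sandwich} gives
\[
0.090<2\log\frac{9\cdot10\cdot12\cdot12\cdot13}{11^5}\le R\le
-2\log\frac{13\cdot12\cdot10\cdot10\cdot9}{11^5}-\frac2{11}<0.093 .
\]

\section{Discussion}\label{sec:disc}

The largest simplification is in the Wilks theorem, where existence, uniqueness, size and expansion of the multiplier all drop out. The new argument also gives a sharper inequality. For scalar data, inequality (5.8) of \citet{ps} reads $|R-Q|\le2\epsilon Q/(1-\epsilon)^3$ when $\epsilon<1/5$. Lemma \ref{lem:sandwich} has a smaller right side and holds for all $\epsilon<1$. Like their result, it covers vector constraints: take $x$ to be the orthogonal projection of $(1,\dots,1)$ onto $\{(b^\top Z_i)_{i\le M}:b\in\mathbb R^m\}$, put $Q=\|x\|^2$, and repeat the proof.

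For the normal limits, the classical argument is already fairly short, and the gain is more modest. The sum of the $\bm e_i$ plays the role of its degenerate remainder, but we bound it without any calculation over pairs of clusters, and the same bound serves the jackknife. The classical calculation does give the rate $O_p(M^{-1})$ for the remainder. Ours gives $o_p(M^{-1/2})$, which is what the theorems assert.

Two further points concern scope. If cluster size is informative, the results remain true for the participant-weighted target defined by \eqref{eq:F}, which can differ from the cluster-weighted one \citep{lee}. Also, we have not revisited the randomization tests or the pooled rank-sum variance estimator of \citet{fang}, which are not part of their three theorems.

\appendix
\renewcommand{\thesection}{A.\arabic{section}}

\section{Regularity conditions and proofs for the normal limits}\label{app:wald}

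The only limit theorems used in the appendices are the law of large numbers, the central limit theorem in its i.i.d.\ and Lindeberg forms, dominated convergence, Slutsky's theorem, continuous mapping and the delta method. Norms are Euclidean unless stated otherwise. We assume the following.

\begin{enumerate}
\item[(R1)] The records $\mathcal C_i$ are independent. Those in arm $a$ share a law that does not depend on $M$.
\item[(R2)] $M_a/M\to q_a$, where $q_1=q\in(0,1)$ and $q_0=1-q$.
\item[(R3)] Each $N_i$ is a positive integer with $\E N_i^2<\infty$. The kernel $\bm\phi$ is fixed and measurable, with $\|\bm\phi\|\le1$.
\end{enumerate}

These follow from conditions (C1)--(C3) of \citet{fang}, for both choices of kernel in Section \ref{sec:form}. Since $\|\bm G_i\|\le2N_i$, the matrices $\Sigma_a$ are finite. The law of large numbers gives $n_a/M_a\to_p\mu_a$, and $\wh F_af\to_pF_af$ for each fixed bounded measurable $f$. In particular, \eqref{eq:fubini} gives $F_a\wh h_a\to_p\bm\pi$.

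\begin{lemma}\label{lem:freeze}
Under (R1)--(R3), the errors $\bm e_i=G_i[\wh h_a-h_a]$ satisfy, in each arm,
\[
\E\Bigl\|\sum_{i\in\I_a}\bm e_i\Bigr\|^2=\E\sum_{i\in\I_a}\|\bm e_i\|^2=o(M).
\]
\end{lemma}

\begin{proof}
Given the other arm, $\wh h_a$ is a fixed function, so the $\bm e_i$ are i.i.d.\ with mean zero. Both expectations therefore equal $M_a\E\|\bm e_i\|^2$.

Write $\bm e_i=\sum_jd_M(Y_{ij})$, where $d_M(y)=\wh h_a(y)-h_a(y)-(F_a\wh h_a-\bm\pi)$. For each $y$, the law of large numbers in the other arm gives $d_M(y)\to_p0$. As $\|d_M\|\le4$, we get $m_M(y):=\E\|d_M(y)\|^2\to0$. The function $d_M$ is independent of $\mathcal C_i$, so by Cauchy--Schwarz and dominated convergence, with envelope $16N_i^2$,
\[
\E\|\bm e_i\|^2\le\E\Bigl\{N_i\sum_{j=1}^{N_i}m_M(Y_{ij})\Bigr\}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:clt}
Under (R1)--(R3),
\[
\wh{\bm\pi}-\bm\pi=\frac1{M_1\mu_1}\sum_{i\in\I_1}\bm G_i+\frac1{M_0\mu_0}\sum_{i\in\I_0}\bm G_i+o_p(M^{-1/2}),
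\]
and
\[
\sqrt M(\wh{\bm\pi}-\bm\pi)\xrightarrow{d}N(\bm0,V_\pi),\qquad
V_\pi=\frac{\Sigma_1}{q\mu_1^2}+\frac{\Sigma_0}{(1-q)\mu_0^2}.
\]
The linear part has covariance $v_{\pi,M}=\sum_a\Sigma_a/(M_a\mu_a^2)$, and $Mv_{\pi,M}\to V_\pi$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:center} once in each arm, using \eqref{eq:fubini}:
\[
\wh{\bm\pi}=\wh F_1\wh h_1=F_1\wh h_1+\frac1{n_1}\sum_{i\in\I_1}(\bm G_i+\bm e_i),\qquad
F_1\wh h_1=\wh F_0h_0=\bm\pi+\frac1{n_0}\sum_{i\in\I_0}\bm G_i .
\]
The sum of the $\bm e_i$ is $o_p(\sqrt M)$ by Lemma \ref{lem:freeze}. The two sums of the $\bm G_i$ are independent, and each has i.i.d.\ centered terms with covariance $\Sigma_a$. The central limit theorem, $n_a/(M_a\mu_a)\to_p1$ and (R2) now give every assertion.
\end{proof}

With the win and loss indicators as kernel, this is Theorem A.3.1 of \citet{fang}. With the signed score as kernel, $\bm G_i$ is their $G^D_{ai}$ and $V_\pi$ is their $V_{W_D}$, and we obtain their Theorem A.2.1.

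\section{Regularity conditions and proofs for the JEL test}\label{app:jel}

We first let $\wh\tau$ be an arbitrary scalar estimator of $\tau$. Suppose that for each $M$ there are independent, mean-zero variables $\xi_i=\xi_{i,M}$, $i\le M$, with the following properties.

\begin{enumerate}
\item[(R4)] $\wh\tau-\tau=M^{-1}\sum_i\xi_i+o_p(M^{-1/2})$ and $M^{-1}\sum_i\Var(\xi_i)\to V_\tau\in(0,\infty)$.
\item[(R5)] $\omega(K):=\sup_{M,i}\E(\xi_i^2\,\mathbb I\{|\xi_i|>K\})\to0$ as $K\to\infty$.
\item[(R6)] $M^{-1}\sum_i\wh\tau_i-\wh\tau=o_p(M^{-1/2})$ and $\sum_i(\wh\tau_i-\tau-\xi_i)^2=o_p(M)$.
\end{enumerate}

Condition (R4) is (C7) of \citet{fang}. Condition (R5) follows from their bound (C8) on moments of order $2+\delta$, and (R6) is part of their (C9). Their convex hull condition (C10) is not needed.

\begin{lemma}\label{lem:sandwich}
Let $Z_1,\dots,Z_M$ be real numbers, not all zero, and define $R$, $x_i$, $Q$ and $\epsilon$ by \eqref{eq:R} and \eqref{eq:x}. If $\epsilon<1$, then
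\begin{equation}\label{eq:sandwich}
2\sum_i\log(1+x_i)\ \le\ R\ \le\ -2\sum_i\log(1-x_i)-2Q .
\end{equation}
Consequently $|R-Q|\le cQ$, where $c=2\epsilon/\{3(1-\epsilon)\}$.
\end{lemma}

\begin{proof}
Directly from \eqref{eq:x}, we have $\sum_ix_i=\sum_ix_i^2=Q$ and $\sum_i(1-x_i)Z_i=0$.

If $p$ is feasible, then $\sum_ip_ix_i=0$, so the nonnegative numbers $Mp_i(1+x_i)$ have average one. Their product is therefore at most one. Taking logarithms gives the lower bound.

The weights
\begin{equation}\label{eq:weights}
p_i=\frac{1-x_i}{M-Q}
\end{equation}
are positive and feasible. Hence $R\le-2\sum_i\log(1-x_i)+2M\log(1-Q/M)$, and $\log(1-u)\le-u$ gives the upper bound.

For $|x|\le\epsilon$, the logarithmic series gives $|2\log(1+x)-2x+x^2|\le cx^2$. Summing over $x=x_i$ and over $x=-x_i$ shows that both sides of \eqref{eq:sandwich} are within $cQ$ of $Q$.
\end{proof}

\begin{theorem}\label{thm:wilks}
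Under (R4)--(R6) and $H_0:\tau=\tau_0$, we have $R(\tau_0)\xrightarrow{d}\chi_1^2$. The test that rejects when $R(\tau_0)>\chi^2_{1,1-\alpha}$ therefore has limiting level $\alpha$.
\end{theorem}

\begin{proof}
We claim that
\begin{equation}\label{eq:three}
\frac1{\sqrt M}\sum_iZ_i\xrightarrow{d}N(0,V_\tau),\qquad
\frac1M\sum_iZ_i^2\xrightarrow{p}V_\tau,\qquad
\frac1{\sqrt M}\max_i|Z_i|\xrightarrow{p}0 .
\end{equation}
With $\xi_i$ in place of $Z_i$, these are standard consequences of (R4) and (R5). The first is Lindeberg's theorem. For the second, truncation at $K$ gives $\E|M^{-1}\sum_i(\xi_i^2-\E\xi_i^2)|\le K^2/\sqrt M+2\omega(K)$. For the third, a union bound gives $\mathbb P(\max_i|\xi_i|>\eta\sqrt M)\le\eta^{-2}\omega(\eta\sqrt M)$. By (R4) and (R6), the vector $(Z_i-\xi_i)_{i\le M}$ has sum $o_p(\sqrt M)$ and length $o_p(\sqrt M)$. The triangle inequality, in the Euclidean and maximum norms, then gives \eqref{eq:three}.

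By \eqref{eq:three} and \eqref{eq:x}, $Q\xrightarrow{d}\chi_1^2$ and $\epsilon\to_p0$. Lemma \ref{lem:sandwich} therefore applies with probability tending to one and gives $R-Q\to_p0$.
\end{proof}

This contains Theorem A.5.1 of \citet{fang}. It remains to check the conditions for the win measures.

\begin{proposition}\label{prop:jack}
Assume (R1)--(R3). Let $\tau=g(\bm\pi)$ and $\wh\tau=g(\wh{\bm\pi})$, where $g$ is twice continuously differentiable near $\bm\pi$ and $V_\tau=\nabla g(\bm\pi)^\top V_\pi\nabla g(\bm\pi)>0$. Then (R4)--(R6) hold with $\xi_i=\bm b_a^\top\bm G_i$, where $\bm b_a=\nabla g(\bm\pi)/(q_a\mu_a)$.
\end{proposition}

\begin{proof}
Theorem \ref{thm:clt} and the delta method give (R4). The $\xi_i$ have only two laws, each with finite variance, which gives (R5).

For (R6), put $\wh{\bm G}_i=\sum_j\{\wh h_a(Y_{ij})-\wh{\bm\pi}\}$. These vectors sum to zero within each arm, and $\wh{\bm G}_i-\bm G_i=\bm e_i+N_i(F_a\wh h_a-\wh{\bm\pi})$. Both $F_a\wh h_a$ and $\wh{\bm\pi}$ converge to $\bm\pi$ in probability, and $\sum_iN_i^2=O_p(M)$. Lemma \ref{lem:freeze} therefore gives
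\begin{equation}\label{eq:ms}
\sum_i\|\wh{\bm G}_i-\bm G_i\|^2=o_p(M).
\end{equation}

Deleting cluster $i$ leaves $\wh h_a$ unchanged, so $n_a\wh{\bm\pi}=(n_a-N_i)\wh{\bm\pi}_{(-i)}+\sum_j\wh h_a(Y_{ij})$. With $\bm\Delta_i=\wh{\bm\pi}-\wh{\bm\pi}_{(-i)}$ and $w_i=N_i/n_a$, this reads
\begin{equation}\label{eq:delete}
\bm\Delta_i=\frac1{n_a}\sum_j\{\wh h_a(Y_{ij})-\wh{\bm\pi}_{(-i)}\}=\frac{\wh{\bm G}_i}{n_a}+w_i\bm\Delta_i .
\end{equation}
Thus $\|\bm\Delta_i\|\le2w_i$ and $\|\bm\Delta_i-\wh{\bm G}_i/n_a\|\le2w_i^2$. Moreover $\sum_iw_i^2=O_p(M^{-1})$. With probability tending to one, $\wh{\bm\pi}$ and every $\wh{\bm\pi}_{(-i)}$ therefore lie in a fixed ball about $\bm\pi$ on which $g$ has bounded first and second derivatives. On that event, Taylor's theorem gives
\[
\wh\tau_i=\wh\tau+(M-1)\{g(\wh{\bm\pi})-g(\wh{\bm\pi}-\bm\Delta_i)\}
=\wh\tau+\wh{\bm b}_a^\top\wh{\bm G}_i+r_i,\qquad |r_i|\le CMw_i^2,
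\]
where $C$ is a constant and $\wh{\bm b}_a=(M-1)\nabla g(\wh{\bm\pi})/n_a\to_p\bm b_a$. In particular, $\sum_i|r_i|=O_p(1)$.

Averaging over $i$ gives $M^{-1}\sum_i\wh\tau_i-\wh\tau=O_p(M^{-1})$, which is the first part of (R6). For the second part, write
\[
\wh\tau_i-\tau-\xi_i=(\wh\tau-\tau)+\wh{\bm b}_a^\top(\wh{\bm G}_i-\bm G_i)+(\wh{\bm b}_a-\bm b_a)^\top\bm G_i+r_i .
\]
The four terms have sums of squares $O_p(1)$, $o_p(M)$, $o_p(M)$ and $O_p(1)$. These bounds follow in turn from (R4), from \eqref{eq:ms}, from $\sum_i\|\bm G_i\|^2=O_p(M)$ and from $\sum_i|r_i|=O_p(1)$.
\end{proof}

Hence the JEL test has limiting level $\alpha$ for each of the four win measures, whenever the measure is finite on its testing scale and $V_\tau>0$. Two variance estimators are justified by the same estimates. First, \eqref{eq:ms} and Cauchy--Schwarz give $(M_a-1)^{-1}\sum_{i\in\I_a}\wh{\bm G}_i\wh{\bm G}_i^\top\to_p\Sigma_a$, as the bivariate Wald test requires. Second, $M$ times the jackknife variance estimator equals the sample variance of the pseudo-values, which tends to $V_\tau$ in probability by \eqref{eq:three} applied at the true value of $\tau$.

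\end{document}
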